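\documentclass[12pt, journal, onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Expt}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{At a Given Cut-off Rate, the Erasure Channel Is the Worst for Every Binary Linear Minus Transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minus transformation of channel polarization asks the receiver for one parity of two inputs. We replace this parity by an arbitrary binary linear map of $n$ independent uniform inputs, and ask whether the BEC and the BSC remain extremal for Gallager's $E_0$. Among binary input DMCs with given cut-off rates, we show that erasure channels minimize $E_0(\rho)$ of the synthesized channel, for every linear map and every $\rho\in[0,1]$. Consequently, the Bhattacharyya parameter of any bit channel of any binary linear kernel, averaged over the corresponding row, is at most its value for erasure channels. In contrast, for each $\rho>0$, BSCs are the best channels for all prescribed values of $E_0(\rho)$ if and only if the map splits into parities of disjoint sets. If $E_0(\rho)$ is prescribed in place of the cut-off rate, the extremality of the BEC also fails for some maps when $\rho\geq 3.72$.
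\end{abstract}

\section{Introduction}

Gallager's function $E_0(\rho,W)$ describes a channel in more detail than its capacity does \cite{Gallager}. Its values on $0\leq\rho\leq1$ determine the random coding exponent, and its value at $\rho=1$ is the cut-off rate of sequential decoding. For a binary input channel with uniform input, the cut-off rate is equivalent to the Bhattacharyya parameter $Z(W)$, on which the analysis of polar codes rests.

Ar{\i}kan's transformation \cite{Arikan} splits the recovery of two inputs into two tasks. The channel $W^-$ conveys $X_1\oplus X_2$, and the channel $W^+$ conveys the rest once this parity is known. Ar{\i}kan proved that
\begin{equation}\label{eq:arikan}
Z(W^-)\leq 2Z(W)-Z(W)^2,
\end{equation}
with equality for the binary erasure channel (BEC). Alsan \cite[Theorem 1]{Alsan} placed this inequality in a family: for each $\rho\geq0$, among pairs of channels with prescribed values of $E_0(\rho)$, a pair of BECs minimizes $E_0(\rho,W^-)$ and a pair of binary symmetric channels (BSCs) maximizes it. She also found the extremal channels for $W^+$. The limit $\rho\to0$ gives the extremes of information combining \cite{SSZ}. Further two-channel bounds for R\'enyi entropies appear in \cite{Hirche,HGT}.

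Any binary matrix $A$ splits the recovery of $n$ inputs in the same way: first find $AX$, then find $X$ given $AX$. The second task is the decoding of a linear code. Hassani, Kudekar, Mondelli and Urbanke \cite{HKMU} recently proved that, among symmetric channels with a given $Z(W)$, the BEC is the worst for this task at every R\'enyi order $\alpha\geq1/2$. For the first task, the Shannon case follows from \cite{SSZ} by changing one channel at a time. We know of no extremality result for its $E_0$ function beyond single parities.

In this paper, we study the first task. Our main result, Theorem~\ref{thm:bec}, is that at given cut-off rates the BEC is the worst for every $A$ and every $\rho\in[0,1]$. For BSCs and $\rho=1$, it reads
\begin{equation}\label{eq:intro}
\Bigl(\sum_s\sqrt{\Pr[Ae=s]}\Bigr)^2\leq\Expt\bigl[2^{\operatorname{rank}A_S}\bigr].
\end{equation}
Here $e$ has independent Bernoulli$(p)$ entries, and $A_S$ keeps each column of $A$ independently with probability $2\sqrt{p(1-p)}$. The matrix $A=(1\;1)$ gives \eqref{eq:arikan}. We deduce a comparison for the bit channels of a general kernel, on average over one row, and a converse for linear codes on pure-state channels.

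The proof in \cite{Alsan} obtains both extremal channels from one convexity property. That property is lost for general $A$, and so is the extremality of the BSC. Theorem~\ref{thm:bsc} determines, for each $\rho>0$, exactly which matrices retain it. To prove Theorem~\ref{thm:bec}, we therefore first replace the posterior law by the one a receiver would compute for a noisier channel. The resulting bound is exact for erasure channels, and it can be compared one coordinate at a time.

When the channels are matched in $E_0(\rho)$ rather than in cut-off rate, our answer for the BEC is partial. It is extremal for every $A$ at $\rho=1$, and Theorem~\ref{thm:large} shows that this fails for $\rho\geq3.72$. We do not settle all the other positive values of $\rho$.

\subsection{Definitions}

Logarithms are to base two. Throughout, $\rho>-1$ and $\alpha=1/(1+\rho)$. For a discrete channel $V$ with input alphabet $\mathcal U$, we always use the uniform input:
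\begin{equation*}
E_0(\rho,V)=-\log\sum_y\Bigl[\frac1{|\mathcal U|}\sum_{u\in\mathcal U}V(y\mid u)^{\alpha}\Bigr]^{1+\rho}.
\end{equation*}
Let $\pi_y$ be the posterior law of the input given the output $y$, and write $\|\pi\|_\alpha=(\sum_u\pi(u)^\alpha)^{1/\alpha}$. Bayes' rule gives
\begin{equation}\label{eq:M}
E_0(\rho,V)=\rho\log|\mathcal U|-\log M(\rho,V),\qquad M(\rho,V)=\Expt\,\|\pi_Y\|_\alpha .
\end{equation}
Thus $\rho^{-1}\log M(\rho,V)$ is Arimoto's conditional entropy of order $\alpha$.

To a binary input discrete memoryless channel (B-DMC) $W$, not necessarily symmetric, we attach the \emph{label} $P=\min\{\pi_Y(0),\pi_Y(1)\}\in[0,1/2]$. Then
\begin{equation*}
M(\rho,W)=\Expt[t(P)],\qquad Z(W)=\sum_y\sqrt{W(y\mid0)W(y\mid1)}=\Expt[z(P)],
\end{equation*}
where
\begin{equation}\label{eq:tz}
\kappa(p)=p^\alpha+(1-p)^\alpha,\qquad t(p)=\kappa(p)^{1+\rho},\qquad z(p)=2\sqrt{p(1-p)}.
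\end{equation}
Up to a change of variable, this is the representation of Telatar and Ar{\i}kan used in \cite[Lemma 1]{Alsan}. In particular, $E_0(1,W)=1-\log(1+Z(W))$.

The label of a BSC is constant. We call $W$ an erasure channel if $P\in\{0,1/2\}$ almost surely. Its erasure probability $\epsilon=\Pr[P=1/2]$ then satisfies $Z(W)=\epsilon$ and $M(\rho,W)=1+(2^\rho-1)\epsilon$.

\section{Extremality Results for Linear Minus Transformations}

\subsection{Linear Minus Transformations}

Let $A$ be a $k\times n$ matrix over $\F_2$ of rank $k\geq1$, with columns $h_1,\dots,h_n$. Given B-DMCs $W_1,\dots,W_n$, define a channel with input alphabet $\F_2^k$ by
\begin{equation*}
W^A(y_1,\dots,y_n\mid u)=2^{k-n}\sum_{x:\,Ax=u}\ \prod_{i=1}^nW_i(y_i\mid x_i).
\end{equation*}
This is the channel from $AX$ to $Y$ when $X$ is uniform on $\F_2^n$. For $A=(1\;1)$ it is Ar{\i}kan's minus channel. For an $n\times n$ linear kernel, it describes the joint recovery of the first $k$ inputs when the others are treated as noise.

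For $\mathbf p\in[0,1]^n$, let $\mu_{\mathbf p}$ be the law of $Ae$, where the $e_i$ are independent and Bernoulli$(p_i)$. For $S\subseteq\{1,\dots,n\}$, let $r(S)$ be the rank of the columns indexed by $S$.

\begin{lemma}\label{lem:rep}
Let $\mathbf P=(P_1,\dots,P_n)$ consist of independent labels of $W_1,\dots,W_n$. Then
\begin{equation}\label{eq:rep}
M(\rho,W^A)=\Expt\,\|\mu_{\mathbf P}\|_\alpha .
\end{equation}
For erasure channels, this equals $\Expt[2^{\rho r(S)}]$, where $S$ is the set of erased positions.
\end{lemma}
\begin{IEEEproof}
Given the outputs, the inputs are independent, and $X_i$ differs from its more likely value with probability $P_i$. The posterior law of $AX$ is therefore a translate of $\mu_{\mathbf P}$. For erasure channels, $\mu_{\mathbf P}$ is uniform on $2^{r(S)}$ points.
\end{IEEEproof}

The next lemma is the form of H\"older's inequality that is familiar from guessing problems \cite{ArikanGuess}. To treat both signs of $\rho$ together, we put
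\begin{equation*}
\phi(x)=x^{-\rho}/\rho,\qquad x>0,\quad\rho\neq0 .
\end{equation*}

\begin{lemma}\label{lem:holder}
Let $\mu$ and $\nu$ be probability distributions with the same finite support. Then
\begin{equation*}
\frac1\rho\|\mu\|_\alpha\leq\sum_s\mu(s)\,\phi(\nu(s)).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
For $\rho>0$, we have $\rho\alpha=1-\alpha\in(0,1)$, and so
\begin{equation*}
\sum_s\mu(s)^\alpha=\sum_s\bigl(\mu(s)\nu(s)^{-\rho}\bigr)^\alpha\nu(s)^{1-\alpha}\leq\Bigl(\sum_s\mu(s)\nu(s)^{-\rho}\Bigr)^\alpha .
\end{equation*}
For $\rho<0$, the exponents $\alpha$ and $-1/\rho$ are conjugate, and so $\sum_s\mu(s)\nu(s)^{-\rho}\leq\|\mu\|_\alpha$. Division by $\rho$ reverses this inequality.
\end{IEEEproof}

\subsection{Extremality of the BEC}

\begin{theorem}\label{thm:bec}
Let $A$ be a binary $k\times n$ matrix of rank $k$, and let $W_1,\dots,W_n$ be B-DMCs. Define BECs $B_1,\dots,B_n$ by
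\begin{equation*}
E_0(1,B_i)=E_0(1,W_i).
\end{equation*}
Then, for all $\rho\in(-1,0)\cup(0,1]$,
\begin{equation}\label{eq:main}
\frac{E_0(\rho,W^A)}\rho\geq\frac{E_0(\rho,B^A)}\rho=k-\frac1\rho\log\Expt\bigl[2^{\rho r(S)}\bigr],
\end{equation}
where $S$ contains each $i$ independently with probability $Z(W_i)$.

If $W_1=\dots=W_n=W$, equality holds at $\rho=1$ if and only if $W$ is an erasure channel or $A$ has exactly $k$ nonzero columns. For each $\rho>1$, inequality \eqref{eq:main} fails for some BSC with $n=k=1$.
\end{theorem}

\begin{IEEEproof}
For $p\in[0,1/2]$, define the tilted crossover probability
\begin{equation*}
\tilde p=\frac{\sqrt p}{\sqrt p+\sqrt{1-p}} .
\end{equation*}
We need the following inequality for one coordinate, which is proved in Appendix A.

\begin{lemma}\label{lem:one}
Let $\rho\in(-1,0)\cup(0,1]$, $0<p\leq1/2$, $a>0$ and $b\geq0$. Then
\begin{equation}\label{eq:one}
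(1-p)\,\phi\bigl((1-\tilde p)a+\tilde pb\bigr)+p\,\phi\bigl(\tilde pa+(1-\tilde p)b\bigr)
\leq\bigl(1-z(p)\bigr)\phi(a)+z(p)\,\phi\Bigl(\frac{a+b}2\Bigr).
\end{equation}
For $\rho=1$, the inequality is strict if $p<1/2$, $b>0$ and $a\neq b$.
\end{lemma}

Fix labels $\mathbf p\in[0,1/2]^n$, and let $e$ have independent Bernoulli$(p_i)$ entries. The laws $\mu_{\mathbf p}$ and $\mu_{\tilde{\mathbf p}}$ have the same support. By Lemma~\ref{lem:holder},
\begin{equation}\label{eq:step1}
\frac1\rho\|\mu_{\mathbf p}\|_\alpha\leq\Expt\bigl[\phi\bigl(\mu_{\tilde{\mathbf p}}(Ae)\bigr)\bigr].
\end{equation}
For $\eta\in[0,1]^n$, let
\begin{equation*}
K(\eta)=\sum_{c:\,Ac=0}\ \prod_{i=1}^n\eta_i^{c_i}(1-\eta_i)^{1-c_i}.
\end{equation*}
The vectors with syndrome $Ae$ are the vectors $e\oplus c$ with $Ac=0$. Hence $\mu_{\tilde{\mathbf p}}(Ae)=K(\eta)$, where
\begin{equation*}
\eta_i=\begin{cases}\tilde p_i&\text{if }e_i=0,\\ 1-\tilde p_i&\text{if }e_i=1.\end{cases}
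\end{equation*}
The $\eta_i$ are independent. Introduce further independent random variables
\begin{equation*}
\eta_i'=\begin{cases}0&\text{with probability }1-z(p_i),\\ 1/2&\text{with probability }z(p_i).\end{cases}
\end{equation*}
All of these variables are less than one almost surely.

We replace $\eta_i$ by $\eta_i'$ for $i=1,\dots,n$ in turn. If $p_i=0$, both are zero and nothing changes. Otherwise, condition on the other $n-1$ current arguments of $K$. As a function of its $i$th argument $x$, the polynomial $K$ has the form
\begin{equation*}
(1-x)a+xb .
\end{equation*}
Here $b\geq0$, and $a>0$ because of the term $c=0$. By Lemma~\ref{lem:one}, the replacement does not decrease the conditional expectation of $\phi(K)$. After $n$ steps,
\begin{equation}\label{eq:step2}
\Expt\bigl[\phi(K(\eta))\bigr]\leq\Expt\bigl[\phi(K(\eta'))\bigr].
\end{equation}

Let $S=\{i:\eta_i'=1/2\}$. Then $K(\eta')$ is the probability that a uniform vector supported on $S$ lies in the kernel of $A$, which is $2^{-r(S)}$. So \eqref{eq:step1} and \eqref{eq:step2} give
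\begin{equation*}
\frac1\rho\|\mu_{\mathbf p}\|_\alpha\leq\frac1\rho\sum_S2^{\rho r(S)}\prod_{i\in S}z(p_i)\prod_{i\notin S}\bigl(1-z(p_i)\bigr).
\end{equation*}
Averaging over the independent labels turns each $z(p_i)$ into $Z(W_i)$. By Lemma~\ref{lem:rep}, we obtain $M(\rho,W^A)/\rho\leq M(\rho,B^A)/\rho$. For either sign of $\rho$, this is equivalent to \eqref{eq:main}.

We turn to the case of equality. If $W$ is an erasure channel, there is nothing to prove. If $A$ has exactly $k$ nonzero columns, they form a basis, and both cut-off rates equal $kE_0(1,W)$. Suppose that neither condition holds. We may number the columns so that $h_1$ is nonzero and lies in the span of the others. With positive probability, all labels lie in $(0,1/2)$ and $e_2=\dots=e_n=0$. On this event, the first replacement has
\begin{equation*}
a=\Pr\Bigl[\sum_{j\geq2}c_jh_j=0\Bigr],\qquad b=\Pr\Bigl[\sum_{j\geq2}c_jh_j=h_1\Bigr]>0,
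\end{equation*}
where the $c_j$ are independent and Bernoulli$(\tilde p_j)$. Fourier inversion gives
\begin{equation*}
a-b=2^{1-k}\sum_{w:\,w\cdot h_1=1}\ \prod_{j\geq2:\,w\cdot h_j=1}(1-2\tilde p_j)>0 .
\end{equation*}
This replacement is strict by Lemma~\ref{lem:one}, and hence so is \eqref{eq:main} at $\rho=1$.

Finally, let $\rho>1$, and let $W$ be the BSC with crossover probability $(1-\theta)/2$. As $\theta\to0$, we have $Z(W)=1-\theta^2/2+O(\theta^4)$ and
\begin{equation*}
2^{-\rho}M(\rho,W)=1-\frac{1-\alpha}2\theta^2+O(\theta^4),\qquad
2^{-\rho}M(\rho,B)=1-\frac{1-2^{-\rho}}2\theta^2+O(\theta^4).
\end{equation*}
Since $2^\rho>1+\rho$, we get $M(\rho,W)>M(\rho,B)$ for small $\theta>0$, which contradicts \eqref{eq:main}.
\end{IEEEproof}

\begin{remark}
At $\rho=1$, Lemma~\ref{lem:one} is a known comparison seen through a change of measure. After division by $1+z(p)$, its two sides are the values of
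\begin{equation*}
\sum_y\frac{V(y\mid0)^2}{aV(y\mid0)+bV(y\mid1)}
\end{equation*}
for $V=\mathrm{BSC}(\tilde p)$ and for $V=\mathrm{BEC}(4\tilde p(1-\tilde p))$. The second of these channels is less noisy than the first \cite{Nair}, and the less noisy order can be expressed through $\chi^2$-divergences \cite{MP}. In that comparison the BEC is the better channel. The tilting in \eqref{eq:step1} turns it into a statement in which the BEC is the worse one.
\end{remark}

\begin{remark}
The binary alphabet is essential. Over $\F_3$, additive noise that is uniform on $\{0,1\}$ has $M(1,W)=2$, as does the ternary erasure channel with erasure probability $1/2$. For the sum of two inputs, the corresponding values are $(1+1/\sqrt2)^2>2.9$ and $2.5$.
\end{remark}

\subsection{Limits of Extremality}

We now match the channels in $E_0(\rho)$, as in \cite{Alsan}.

\begin{theorem}\label{thm:bsc}
Fix $\rho>0$ and a binary $k\times n$ matrix $A$ of rank $k$. Given B-DMCs $W_1,\dots,W_n$, define BSCs $V_i$ by $E_0(\rho,V_i)=E_0(\rho,W_i)$. Then
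\begin{equation}\label{eq:bsc}
E_0(\rho,W^A)\leq E_0(\rho,V^A)
\end{equation}
holds for all $W_1,\dots,W_n$ if and only if the distinct nonzero columns of $A$ are linearly independent.
\end{theorem}

\begin{IEEEproof}
Suppose that the distinct nonzero columns are independent. After a change of basis in $\F_2^k$, the rows of $A$ have disjoint supports. Since $M$ is multiplicative over independent channels, it suffices to consider a single parity. Conditioned on all labels but the $i$th, the other noise bits of this parity add up to the noise of one BSC. Alsan's two-channel theorem, stated in the Introduction, shows that replacing $W_i$ by $V_i$ does not increase $M$. Doing so for each $i$ gives \eqref{eq:bsc}.

For the converse we use the following lemma, which is proved in Appendix B.

\begin{lemma}\label{lem:three}
Let
\begin{equation*}
A_0=\begin{pmatrix}1&1&0\\0&1&1\end{pmatrix}.
\end{equation*}
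For each $\rho>0$, there is a binary channel $W$ with errors and erasures such that \eqref{eq:bsc} fails for $A=A_0$ and $W_1=W_2=W_3=W$.
\end{lemma}

Suppose that the distinct nonzero columns are dependent, and let $h_1,\dots,h_m$ be a minimal dependent set of them. Then $m\geq3$, and their only relation is $h_1+\dots+h_m=0$. Take $W_1,W_2,W_3$ from Lemma~\ref{lem:three}. Let $W_i$ be $\mathrm{BSC}(1/2)$ for $4\leq i\leq m$ and noiseless for $i>m$, so that $V_i=W_i$ for $i\geq4$.

The law $\mu_{\mathbf P}$ is constant on the cosets of the span of $h_4,\dots,h_m$. Modulo this span, the only relation among $h_1,h_2,h_3$ is that their sum vanishes, as for the columns of $A_0$. Hence
\begin{equation*}
M(\rho,W^A)=2^{\rho(m-3)}M(\rho,W^{A_0}),
\end{equation*}
and the same identity holds for the $V_i$. So \eqref{eq:bsc} fails.
\end{IEEEproof}

For large $\rho$, the BEC loses its extremality as well.

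\begin{theorem}\label{thm:large}
Let $\rho>0$ satisfy $2^\rho-1>\rho(1+\rho)\ln2$, which is the case for all $\rho\geq3.72$. There are a BSC $W$ and a BEC $B$ with $E_0(\rho,W)=E_0(\rho,B)$, a constant $c>0$, and binary matrices $A_n$ with $n$ columns and full row rank, such that
\begin{equation*}
E_0(\rho,W^{A_n})\leq E_0(\rho,B^{A_n})-cn
\end{equation*}
for all sufficiently large $n$.
\end{theorem}

\begin{IEEEproof}
For small $\tau>0$, put $\sigma=(1-\tau)/2$ and $N=\sigma^{1+\rho}+(1-\sigma)^{1+\rho}$. Let $W$ have crossover probability $p=\sigma^{1+\rho}/N$. Then $p^\alpha/\kappa(p)=\sigma$ and $t(p)=1/N$. Let $\epsilon$ be the erasure probability of the matching BEC, so that $1+(2^\rho-1)\epsilon=1/N$, and put $\lambda=2^\rho\epsilon N$. Writing $h_2$ for the binary entropy, we have
\begin{equation*}
\lambda=\frac{1-N}{1-2^{-\rho}}=1-\frac{\rho(1+\rho)}{2(2^\rho-1)}\tau^2+O(\tau^4),\qquad
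h_2(\sigma)=1-\frac{\tau^2}{2\ln2}+O(\tau^4).
\end{equation*}
By the assumption on $\rho$, we can fix $\tau$ and $R$ with $h_2(\sigma)<R<\lambda$.

Linear codes achieve the capacity of $\mathrm{BSC}(\sigma)$ \cite[Section 6.2]{Gallager}. So there are parity-check matrices $A_n$ with $k=\lceil Rn\rceil$ independent rows for which
\begin{equation*}
s_n=\sum_s\ \max_{e:\,A_ne=s}\sigma^{|e|}(1-\sigma)^{n-|e|}\longrightarrow1 .
\end{equation*}
Keeping only the most likely noise vector of each syndrome gives $\sum_s\mu_{\mathbf p}(s)^\alpha\geq\kappa(p)^ns_n$. Therefore
\begin{equation*}
M(\rho,W^{A_n})\geq N^{-n}s_n^{1+\rho}.
\end{equation*}

For the BEC, we have $2^\rho\epsilon=\lambda/N$ and $1-\epsilon=(1-\lambda)/N$. If $T$ contains each index independently with probability $\lambda$, then
\begin{equation*}
M(\rho,B^{A_n})=N^{-n}\,\Expt\bigl[2^{-\rho(|T|-r(T))}\bigr]\leq N^{-n}\,\Expt\bigl[2^{-\rho\max\{|T|-k,\,0\}}\bigr].
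\end{equation*}
Since $\lambda>R$, the last expectation is exponentially small in $n$. The claim follows from \eqref{eq:M}.
\end{IEEEproof}

\subsection{Consequences at Special $\rho$ Values}

\subsubsection{$0\leq\rho\leq1$, random coding exponent}
Let $E_r(R,V)=\max_{\rho\in[0,1]}[E_0(\rho,V)-\rho R]$. The erasure channels in Theorem~\ref{thm:bec} do not depend on $\rho$. Hence $E_r(R,W^A)\geq E_r(R,B^A)$ for every rate $R$ and every $A$.

\subsubsection{$\rho=1$, bit channels of a general kernel}
Let $G$ be an invertible binary $n\times n$ matrix with rows $g_1,\dots,g_n$. Let $U$ be uniform, and send $X=UG$ through $W_1,\dots,W_n$. As in \cite{KSU}, the $i$th bit channel $W_G^{(i)}$ is the channel from $U_i$ to $(Y,U_1,\dots,U_{i-1})$.

\begin{corollary}\label{cor:row}
Let $W_j$ and $B_j$ be as in Theorem~\ref{thm:bec}. Fix any linearly independent rows $g_{i+1},\dots,g_n$, choose $g_i$ uniformly outside their span, and complete these rows to an invertible matrix $G$ in any way. Then
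\begin{equation}\label{eq:row}
\Expt\bigl[Z(W_G^{(i)})\bigr]\leq\Expt\bigl[Z(B_G^{(i)})\bigr].
\end{equation}
In particular, if $G$ is a uniformly random invertible matrix, then \eqref{eq:row} holds for every $i$, and
\begin{equation}\label{eq:super}
\sum_{i=1}^n\Expt\bigl[Z(W_G^{(i)})\bigr]\leq\sum_{j=1}^nZ(W_j).
\end{equation}
\end{corollary}

\begin{IEEEproof}
Let $A$ be an $i\times n$ matrix whose kernel is the span of $g_{i+1},\dots,g_n$. Then $AX$ is an invertible linear function of $(U_1,\dots,U_i)$, and flipping $U_i$ adds $v=Ag_i$ to it. If $\pi_Y$ is the posterior law of $AX$, it follows that
\begin{equation*}
Z(W_G^{(i)})=\Expt_Y\sum_s\sqrt{\pi_Y(s)\pi_Y(s+v)} .
\end{equation*}
Summed over all $v\in\F_2^i$, the right side gives $M(1,W^A)$, and its value at $v=0$ is one. Since $v$ is uniform on the nonzero vectors,
\begin{equation*}
\Expt\bigl[Z(W_G^{(i)})\bigr]=\frac{M(1,W^A)-1}{2^i-1}.
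\end{equation*}
The same identity holds for the $B_j$, and Theorem~\ref{thm:bec} gives \eqref{eq:row}.

In a uniformly random invertible matrix, $g_i$ is uniform outside the span of the later rows, conditionally on those rows. Each $B_G^{(i)}$ is an erasure channel, so its Bhattacharyya parameter equals its conditional entropy. By the chain rule, these parameters sum to $\sum_jZ(W_j)$, which gives \eqref{eq:super}.
\end{IEEEproof}

By \eqref{eq:super}, the Bhattacharyya process is a supermartingale when an independent uniform kernel, of any size, is used at each step of polarization. It is asked in \cite{HKMU} whether the erasure comparison for codes holds for the entropy of each bit separately. Corollary~\ref{cor:row} is a comparison for a single bit, but it involves an average over one row and does not answer that question.

\subsubsection{$\rho=1$, pure-state channels}
A symmetric B-DMC with optimal bit error probability $\delta$ is a degraded version of $\mathrm{BEC}(2\delta)$, so no code performs better on it than on that BEC. A channel whose outputs are two distinct nonorthogonal pure states admits no such degradation. For linear codes the conclusion still holds.

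\begin{corollary}\label{cor:pure}
Let a bit $b$ be sent as the state $\sqrt{1-p}\,|0\rangle+(-1)^b\sqrt p\,|1\rangle$, where $0\leq p\leq1/2$, and let $\delta=(1-z(p))/2$ be the Helstrom error probability for one fair bit. For any binary linear code with equiprobable messages, no joint measurement achieves a smaller block error probability than maximum likelihood decoding on $\mathrm{BEC}(2\delta)$.
\end{corollary}

\begin{IEEEproof}
Let $A$ be a generator matrix of the code, and let $\mu=\mu_{(p,\dots,p)}$. We use the standard Fourier description of such states \cite{EF}. Grouping the basis vectors $|e\rangle$ by the value of $Ae$, we can write the state of message $u$ as
\begin{equation*}
|\Psi_u\rangle=\sum_s(-1)^{u\cdot s}\sqrt{\mu(s)}\,|f_s\rangle,
\end{equation*}
where the $|f_s\rangle$ are orthonormal and do not depend on $u$. Put $\Sigma=\sum_s\sqrt{\mu(s)}$ and $\Lambda=\Sigma\sum_s\sqrt{\mu(s)}\,|f_s\rangle\langle f_s|$. By the Cauchy--Schwarz inequality, $|\Psi_u\rangle\langle\Psi_u|\leq\Lambda$ for every $u$. So every measurement succeeds with probability at most $2^{-k}\operatorname{tr}\Lambda=2^{-k}\Sigma^2$.

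By \eqref{eq:intro}, this is at most $\Expt[2^{r(S)-k}]$, where $S$ contains each index with probability $z(p)=1-2\delta$. That expectation is the success probability on $\mathrm{BEC}(2\delta)$, with $S$ now the set of unerased positions.
\end{IEEEproof}

\section{Conclusions}

The two extremal channels of the basic minus transformation behave differently once several parities are recovered together. At given cut-off rates, the BEC remains the worst channel for every binary linear map and every $\rho\in[0,1]$. With \cite{HKMU}, this covers both halves of the splitting of $X$ into $AX$ and $X$ given $AX$, for symmetric channels. For $\rho>0$, the BSC remains the best for all prescribed values of $E_0(\rho)$ only when the map splits into disjoint parities.

Two questions are left open. The first is whether the BEC is the worst at given $E_0(\rho)$ for the positive $\rho\neq1$ not excluded by Theorem~\ref{thm:large}. The second is whether the average in Corollary~\ref{cor:row} can be removed.

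\section*{Appendices}

Appendix A contains the proof of Lemma~\ref{lem:one}, and Appendix B that of Lemma~\ref{lem:three}.

\subsection*{Appendix A}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:one}]
We begin with $\rho=1$, where $\phi(x)=1/x$. Put $\xi=\sqrt{p/(1-p)}\in(0,1]$, so that
\begin{equation*}
p=\frac{\xi^2}{1+\xi^2},\qquad\tilde p=\frac\xi{1+\xi},\qquad z(p)=\frac{2\xi}{1+\xi^2}.
\end{equation*}
The right side of \eqref{eq:one} minus its left side, multiplied by $1+\xi^2$, is
\begin{equation}\label{eq:identity}
\frac{(1-\xi)^2}a+\frac{4\xi}{a+b}-\frac{1+\xi}{a+\xi b}-\frac{\xi^2(1+\xi)}{\xi a+b}
=\frac{\xi(1-\xi)^2\,b\,(a-b)^2}{a(a+b)(a+\xi b)(\xi a+b)} .
\end{equation}
To verify this identity for $b>0$ and $\xi<1$, expand the right side in partial fractions in $a$. Its four simple poles, at $0$, $-b$, $-\xi b$ and $-b/\xi$, give the four terms on the left. The cases $b=0$ and $\xi=1$ follow by continuity. The right side of \eqref{eq:identity} is nonnegative, and it is positive when $\xi<1$, $b>0$ and $a\neq b$. This proves the lemma for $\rho=1$.

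Every argument of $\phi$ in \eqref{eq:one} is a convex combination of $a$ and $b$. Applying the case just proved to $(a+w,b+w)$ therefore gives \eqref{eq:one} for the function $x\mapsto1/(x+w)$, for every $w\geq0$. Constant functions give equality. For $0<\gamma<1$ and $x>0$, we have
\begin{equation*}
x^{-\gamma}=\frac{\sin\pi\gamma}\pi\int_0^\infty\frac{w^{-\gamma}}{x+w}\,dw,\qquad
-x^{\gamma}=\frac{\sin\pi\gamma}\pi\int_0^\infty\Bigl(\frac1{x+w}-\frac1w\Bigr)w^{\gamma}\,dw .
\end{equation*}
Integrating over $w$, the first formula with $\gamma=\rho$ proves the lemma for $0<\rho<1$. The second, with $\gamma=-\rho$, proves it for $-1<\rho<0$.
\end{IEEEproof}

\subsection*{Appendix B}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:three}]
The kernel of $A_0$ is $\{000,111\}$. Hence $\Phi(p_1,p_2,p_3)=\|\mu_{\mathbf p}\|_\alpha$ is symmetric in its arguments. Fix $0<p<1/2$, and put
\begin{equation*}
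q=1-p,\qquad\beta=p^2+q^2,\qquad\delta=p^2/\beta .
\end{equation*}
For the labels $(p,p,v)$, the four syndromes have probabilities
\begin{equation*}
q^2(1-v)+p^2v,\qquad q^2v+p^2(1-v),\qquad pq,\qquad pq .
\end{equation*}
With $\kappa$ and $t$ as in \eqref{eq:tz}, it follows that
\begin{equation}\label{eq:f}
f(v):=\Phi(p,p,v)=\Bigl(\beta^\alpha\kappa\bigl(\delta+(1-2\delta)v\bigr)+2(pq)^\alpha\Bigr)^{1+\rho}.
\end{equation}

Let $W_\gamma$ erase its input with probability $\gamma$ and otherwise act as $\mathrm{BSC}(p_\gamma)$, where $p_\gamma$ is determined by
\begin{equation*}
(1-\gamma)\,t(p_\gamma)+\gamma\,2^\rho=t(p).
\end{equation*}
Then $W_\gamma$ has the same $E_0(\rho)$ as $W_0=\mathrm{BSC}(p)$. Since $t'(p)>0$, the function $\gamma\mapsto p_\gamma$ is well defined and smooth near zero, where its derivative is $-(2^\rho-t(p))/t'(p)$. By Lemma~\ref{lem:rep},
\begin{equation*}
M(\rho,W_\gamma^{A_0})=(1-\gamma)^3\Phi(p_\gamma,p_\gamma,p_\gamma)+3\gamma(1-\gamma)^2\Phi(p_\gamma,p_\gamma,1/2)+O(\gamma^2).
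\end{equation*}
The derivative of this quantity at $\gamma=0$ is $3D$, where
\begin{equation}\label{eq:D}
D=f(1/2)-f(p)-\bigl(2^\rho-t(p)\bigr)\frac{f'(p)}{t'(p)} .
\end{equation}
It suffices to show that $D<0$ for small $p$.

Let $p\to0$ and put $x=p^\alpha$. Since $\alpha<1$, we have $p=o(x)$. Moreover, $\beta=1+O(p)$ and $\delta=O(p^2)$, so $\hat p=\delta+(1-2\delta)p$ satisfies $\hat p=p(1+O(p))$. From \eqref{eq:tz} and \eqref{eq:f},
\begin{align*}
t(p)&=1+(1+\rho)x+o(x),\\
f(p)&=1+3(1+\rho)x+o(x),\\
f(1/2)&=2^\rho+2(1+\rho)2^{\rho(1-\alpha)}x+o(x).
\end{align*}
The function $v\kappa''(v)/\kappa'(v)$ is bounded near zero, so $\kappa'(\hat p)/\kappa'(p)=1+O(p)$. Therefore
\begin{equation*}
\frac{f'(p)}{t'(p)}=\Bigl(\frac{f(p)}{t(p)}\Bigr)^{1-\alpha}\beta^\alpha(1-2\delta)\frac{\kappa'(\hat p)}{\kappa'(p)}=1+2\rho x+o(x).
\end{equation*}
Substituting in \eqref{eq:D} gives
\begin{equation*}
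D=2(1+\rho)\Bigl[2^{\rho(1-\alpha)}-\alpha-(1-\alpha)2^\rho\Bigr]x+o(x).
\end{equation*}
The bracket is negative, by the strict inequality between the weighted geometric and arithmetic means of $1$ and $2^\rho$. So for small $p$, and then small $\gamma>0$, we have $M(\rho,W_\gamma^{A_0})<M(\rho,W_0^{A_0})$. By \eqref{eq:M}, the channel $W=W_\gamma$ violates \eqref{eq:bsc}.
\end{IEEEproof}

\end{document}
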